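\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\m}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbf D}
\newcommand{\Db}{\bar{\mathbf D}}
\newcommand{\Dl}{\bm\Delta}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\J}{\mathcal J}
\newcommand{\Kc}{\overline{\mathcal K}^{N,r}}
\newcommand{\fy}{F_{\mathbf Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Local Identification of Mixtures of Separable Dictionaries:\\ Sharp Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the number of tensor samples needed to locally identify an $m\times p$ dictionary that is a sum of $r$ Kronecker products with $\nu$ parameters in total. Ghassemi, Shakeri, Sarwate, and Bajwa gave a sufficient sample size that grows as $p^2\nu$ and asked whether a factor $p$ can be removed. It is shown here that it can, for the same objective and under the same assumptions, and that considerably more is saved for well-conditioned dictionaries. No bound on the individual Kronecker terms is needed, and the guarantee for the regularized formulation is extended from $r=1$ to every $r$. For sub-Gaussian noise, a refitted estimator and a matching lower bound determine the local minimax sample complexity: for $r\ge2$ and bounded order, sparsity, and dynamic range, Frobenius error $\rho$ takes $\Theta\big(p\log p+p\nu/(m\,\SNR\,\rho^2)\big)$ samples.
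\end{abstract}

\section{Introduction}
Videos, hyperspectral images, and other multiway data are often compressed or denoised by way of a sparse representation. \emph{Dictionary learning} (DL) obtains such a representation from training data by finding a matrix $\D\in\R^{m\times p}$ such that each vectorized sample is close to the span of $s\ll p$ columns. For $N$-way data the dimensions $m=\prod_n m_n$ and $p=\prod_n p_n$ are products of mode sizes, so an unstructured dictionary is very large.

A \emph{Kronecker-structured} (KS) dictionary is instead a Kronecker product of $N$ subdictionaries of sizes $m_n\times p_n$. Ghassemi et al.~\cite{GSSB} studied the more expressive \emph{low separation rank} (LSR) model, in which the dictionary is a sum of $r$ such products and has
\[
\nu\triangleq r\sum\nolimits_{n=1}^N m_np_n
\]
parameters. Their main theorem gives a sample size at which the $\ell_1$-penalized DL objective has a local minimizer within Frobenius distance $\rho$ of the true dictionary. They summarize this size as $p^2\nu\rho^{-2}$, observe that it exceeds the known lower bound for $r=1$ by a factor $p$, and leave the gap open. They also ask for minimax bounds when $r>1$ and for a better analysis of their regularized formulation. In this paper we address all three questions.

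\subsection{Main Contributions}
Our first contribution, Theorem~\ref{thm:main}, improves the main theorem of~\cite{GSSB} without changing the objective or adding assumptions. For bounded order and dynamic range it shows that $O(p\nu\rho^{-2})$ samples suffice. If in addition the sparsity is bounded, $m\le p$, and the squared spectral norm of the dictionary is $O(p/m)$, the bound drops to
\[
O\Big(\frac pm\,\nu\rho^{-2}+p\sqrt{\nu\log p}\;\rho^{-1}\Big).
\]
The theorem covers the whole closure of the LSR class, whereas the finite-sample result of~\cite{GSSB} needs bounded Kronecker terms when $N\ge3$ and $r\ge2$.

Our second contribution concerns the two tractable formulations. The factorized one inherits the new bound. For the regularized one, Theorem~\ref{thm:reg} gives a guarantee for every $r$, with a sample size that reflects the structure. The earlier guarantee held only for $r=1$ and required as many samples as the unstructured analysis.

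Our third contribution is a determination of the local minimax sample complexity. The $\ell_1$ penalty introduces a bias, which we remove by refitting (Theorem~\ref{thm:refit}). We then prove lower bounds for all estimators (Theorem~\ref{thm:lower}). The dependence on $\nu$, $p$, $s$, $\rho$, and the noise level in the accuracy-dependent term is matched up to a factor that depends only on $N$. For $r\ge2$ and bounded sparsity and dynamic range, the remaining term $p\log p$ is matched as well (Corollary~\ref{cor:minimax}).

\subsection{Relation to Prior Work}
The generative model is due to Gribonval et al.~\cite{GJB}, who proved local identifiability of unstructured dictionaries from order $mp^3$ samples. Ghassemi et al.~\cite{GSSB} combined the population analysis of~\cite{GJB} with the uniform convergence bounds of~\cite{GJBKS}; to our knowledge theirs is the best previous guarantee for LSR dictionaries. For $r=1$, Shakeri et al.~\cite{SSB} recover the subdictionaries to errors $\rho_n$ from order $\max_n m_np_n^3\rho_n^{-2}$ samples. That result assumes separable supports and uses a different error metric, so it is not directly comparable with ours. For unstructured dictionaries, sample sizes near $p\log p$ are known for noiseless square problems~\cite{SWW}, and there are efficient algorithms for incoherent overcomplete ones~\cite{AGM}. These works do not give minimax rates in noise.

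Local minimax lower bounds were proved by Jung et al.~\cite{JEG} for unstructured dictionaries and by Shakeri et al.~\cite{SBS} for KS dictionaries. Both papers attain their bounds only in special cases, and tightness in general is left open in~\cite{SBS}. Recently, Peng~\cite{Peng} found minimax rates for nearly coincident atoms in fixed dimension. Our concern is the dependence on the dimensions.

Several of our tools are borrowed. The reduction to an objective with fixed signs is from~\cite{GJB} and rests on the Lasso certificate of Fuchs~\cite{Fuchs}. Matrix concentration was used for noiseless local identifiability by Geng et al.~\cite{GWW}. Zhang and Kileel~\cite{ZK} bounded the covering numbers of low-rank tensors without bounding their factors. Their bound would cost us a factor $\log(mp)$, which we avoid by combining Warren's theorem~\cite{Warren} with Dudley's sampling argument~\cite{Dudley}. The treatment of the trace norm follows~\cite{NW}, refitting after the Lasso is standard~\cite{BC}, and the lower bounds use Assouad's method~\cite{Tsybakov} and the coupon collector argument of~\cite{SWW}. The main new ingredients are the growth inequality of Lemma~\ref{lem:growth}, the variance bound of Lemma~\ref{lem:moments}, and the families of unit-norm LSR dictionaries in Theorem~\ref{thm:lower}.

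\subsection{Organization}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:rank} treats the rank-constrained formulation and Section~\ref{sec:tract} the tractable ones. Section~\ref{sec:minimax} contains the minimax results, and Section~\ref{sec:conc} concludes. Lemmas~\ref{lem:sign}--\ref{lem:dev} are proved in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\textbf{Notation and Definitions:} Matrices and vectors are bold, and $[p]\triangleq\{1,\dots,p\}$. The $j$th column of $\m M$ is $\m m_j$, the columns indexed by $\J$ form $\m M_\J$, and $\m 1_j$ is the $j$th standard basis vector. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In a hypothesis on the sample size, $C$ is understood to be sufficiently large.

\textit{Norms:} We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\trn{\cdot}$ for the spectral (or Euclidean), Frobenius, and trace norms. We also use the norm
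\[
\|\m M\|_{[s]}\triangleq\max_{|\mc I|\le s+1}\|\m M_{\mc I}\|_F\le\|\m M\|_F .
\]
The cumulative coherence is $\mu_s(\D)\triangleq\max_{|\J|\le s}\max_{j\notin\J}\|\D_\J^T\m d_j\|_1$. The covering number $\mc N(\mc A,\varepsilon)$ refers to the Frobenius norm.

\textbf{Dictionary Learning for Tensor Data:} Let $N\ge2$, and let $\mc D$ be the set of $m\times p$ matrices with unit-norm columns. Let $\mc L^{N,r}$ be the set of matrices $\sum_{k=1}^r\bigotimes_{n=1}^N\D_n^k$ with $\D_n^k\in\R^{m_n\times p_n}$. Define
\[
\mc K^{N,r}\triangleq\mc L^{N,r}\cap\mc D,\qquad \Kc\triangleq\mathrm{cl}(\mc L^{N,r})\cap\mc D .
\]
Given samples $\m y_1,\dots,\m y_L\in\R^m$ and $\lambda>0$, the \emph{rank-constrained LSR-DL problem} is
\begin{equation}\label{eq:problem}
\min_{\D\in\mc C}\ \fy(\D)\triangleq\frac1L\sum_{i=1}^L\ \min_{\m x\in\R^p}\Big\{\frac12\|\m y_i-\D\m x\|_2^2+\lambda\|\m x\|_1\Big\},
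\end{equation}
where $\mc C$ is a closed subset of $\Kc$. The finite-sample analysis of~\cite{GSSB} takes $\mc C$ to be $\mc K^{N,1}$, $\mc K^{2,r}$, or the subset of $\mc K^{N,r}$ in which each Kronecker term obeys a fixed norm bound. All three sets are closed~\cite[Lem.~2 and Cor.~1]{GSSB}.

A fixed permutation of entries turns $\bigotimes_n\m A_n$ into the outer product of the vectorized factors~\cite[Lem.~1]{GSSB}. For a nonempty proper subset $\mc S\subset[N]$, let $\m M^{(\mc S)}$ be the unfolding of the rearranged $\m M$ whose rows are indexed by the modes in $\mc S$. Its two dimensions sum to
\[
d_{\mc S}\triangleq\prod\nolimits_{n\in\mc S}m_np_n+\prod\nolimits_{n\notin\mc S}m_np_n\in[2\sqrt{mp},\,2mp].
\]
We write $\m M^{(n)}$ and $d_n$ when $\mc S=\{n\}$. Every unfolding of a member of $\mathrm{cl}(\mc L^{N,r})$ has rank at most $r$.

\textbf{Probabilistic Tools:} Throughout, $mp\ge2$, $u>0$ is a confidence parameter, and
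\[
\ell\triangleq\log(mp)+u,\qquad w\triangleq\nu\log N+u .
\]
Since $\log(mp)\le\nu$, we have $\ell\le2w$. We use two published inequalities.

\begin{lem}[Matrix Bernstein inequality, Theorem 1.6 in~\cite{Tropp}]\label{lem:bern}
Let $\m S_1,\dots,\m S_L$ be i.i.d.\ centered $a_1\times a_2$ matrices with $\|\m S_i\|_2\le B$ and $\|\E\m S_i\m S_i^T\|_2,\|\E\m S_i^T\m S_i\|_2\le V$. For $t>0$, with probability at least $1-(a_1+a_2)e^{-t}$, we have $\|\frac1L\sum_i\m S_i\|_2\le\sqrt{2Vt/L}+2Bt/(3L)$.
\end{lem}

In particular, let $q_1,\dots,q_L$ be i.i.d.\ quadratic forms on a subspace of $\R^{m\times p}$ with $0\le q_i(\m M)\le B\|\m M\|_F^2$ and $\E q_i(\m M)\le\beta\|\m M\|_F^2$. Apply Lemma~\ref{lem:bern} to their centered matrices, with $V=B\beta$ and $t=\ell+\log20$. With probability at least $1-0.1e^{-u}$,
\begin{equation}\label{eq:forms}
\Big|\frac1L\sum_iq_i(\m M)-\E q_1(\m M)\Big|\le C\Big(\sqrt{\frac{B\beta\ell}L}+\frac{B\ell}L\Big)\|\m M\|_F^2\quad\text{for all }\m M .
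\end{equation}

\begin{lem}[Dudley's inequality, Theorem 8.1.6 in~\cite{Versh}]\label{lem:dudley}
Let $\m S$ be a random matrix such that the sub-Gaussian norm $\|\ip{\m S}{\m M}\|_{\psi_2}$ is at most $K\|\m M\|_F$ for all $\m M$. For a bounded set $\mc A$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
\sup_{\m M,\m M'\in\mc A}\ip{\m S}{\m M-\m M'}\le CK\Big(\int_0^\infty\!\sqrt{\log\mc N(\mc A,\varepsilon)}\,d\varepsilon+\sqrt t\,\mathrm{diam}(\mc A)\Big).
\]
\end{lem}

We also use the facts that $\|\sum_iX_i\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$ for independent centered variables, and that $\|X\|_{\psi_2}^2$ equals the subexponential norm $\|X^2\|_{\psi_1}$~\cite[Prop.~2.6.1 and Lem.~2.7.6]{Versh}.

\section{Identifiability in the Rank-constrained LSR-DL Problem}\label{sec:rank}
In this section we find a sample size at which Problem~\eqref{eq:problem} has a local minimizer near the true dictionary $\D^0\in\Kc$.

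\textbf{Generative Model:} The samples are independent copies of $\m y=\D^0\m x^0+\eps$. The support $\J$ of $\m x^0$ is a uniformly random $s$-subset of $[p]$, and $\m s\triangleq\sgn(\m x^0)$. The first two assumptions are those of~\cite{GJB,GSSB}, with $\chi^2$ and $\sigma^2$ written for $\E\{x^2\}$ and $\E\{\epsilon^2\}$.

\begin{assum}[Coefficient Distribution]\label{as:coef}
For constants $\chi$ and $\E|x|$ we have $\E\{\m x^0_\J\m x_\J^{0T}|\J\}=\chi^2\m I$, $\E\{\m s_\J\m s_\J^T|\J\}=\m I$, and $\E\{\m s_\J\m x_\J^{0T}|\J\}=\E|x|\cdot\m I$. Almost surely, $\|\m x^0\|_2\le M_x$ and $\min_{j\in\J}|x_j^0|\ge\underline x>0$.
\end{assum}

\begin{assum}[Noise Distribution]\label{as:noise}
We have $\E\{\eps\eps^T|\J\}=\sigma^2\m I$ and $\E\{\m x^0\eps^T|\J\}=\E\{\m s\eps^T|\J\}=\m 0$. Almost surely, $\|\eps\|_2\le M_\epsilon$.
\end{assum}

\begin{assum}\label{as:par}
We have $\lambda\le\underline x/4$, $\mu\triangleq\mu_s(\D^0)\le1/4$, $\theta\triangleq s\|\D^0\|_2^2/p\le1/16$, and
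\[
\rho_0\triangleq\frac{2}{7M_x}\big(\lambda(1-2\mu)-M_\epsilon\big)>0 .
\]
\end{assum}

As in~\cite{GSSB}, let $\bar\lambda\triangleq\lambda/\E|x|$ and
\[
C_{\min}\triangleq24\frac{(\E|x|)^2}{\chi^2}(\|\D^0\|_2+1)^2\,\frac sp\,\|\D^{0T}\D^0-\m I\|_F .
\]
Assumption~\ref{as:par} is implied by the third assumption of~\cite{GSSB}. The conditions on $\rho$ in~\cite[Thm.~2]{GSSB} are equivalent to $\bar\lambda C_{\min}<\rho<\rho_0$. We further define
\[
\alpha\triangleq\frac{s\chi^2}p,\qquad\kappa\triangleq\frac{M_x^2}{s\chi^2}\ge1,\qquad\SNR\triangleq\frac{s\chi^2}{m\sigma^2}.
\]
Thus $\E\,\m x^0\m x^{0T}=\alpha\m I$, and $\kappa$ measures the dynamic range of the coefficients. The assumptions, together with $p\le m\|\D^0\|_2^2$, give
\begin{equation}\label{eq:basic}
4M_\epsilon<4\lambda\le\underline x\le\E|x|\le\chi\le\frac{M_x}{\sqrt s},\qquad
\sqrt s\,\rho_0\le\frac{1-2\mu}{14},\qquad
\sigma^2\le\frac{M_\epsilon^2}m\le\lambda^2\theta\le\frac{\chi^2}{256}.
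\end{equation}
Assumptions~\ref{as:coef}--\ref{as:par} are in force in all lemmas of this section.

\textbf{Our Approach:} The proof in~\cite{GSSB} makes $\fy$ uniformly close to its mean. Since the mean grows only like $\alpha\rho^2$ and $\alpha$ is proportional to $1/p$, this costs a factor $p^2$. We instead expand $\fy$ exactly around $\D^0$. The nonlinear part is controlled by three nonnegative quadratic forms, which concentrate in all directions after about $\kappa p\log(mp)$ samples. The LSR structure is needed only for the linear part, and that part has a small variance.

\subsection{Local Growth of the Objective}
We work on the neighborhood $\mc V\triangleq\{\D\in\mc D:\|\D-\D^0\|_{[s]}\le\rho_0\}$. For $0\le\eta\le\lambda$, define
\begin{equation}\label{eq:phi}
\phi_\eta(\D)\triangleq\min_{\m h\in\R^s}\Big\{\frac12\|\m y-\D_\J\m h\|_2^2+\eta\,\m s_\J^T\m h\Big\},
\end{equation}
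and let $\Phi_\eta$ be the average of $\phi_\eta$ over the samples. The case $\eta=0$ is used in Section~\ref{sec:minimax}. The next lemma extends the sign recovery result of~\cite{GJB} from a Frobenius ball to $\mc V$.

\begin{lem}\label{lem:sign}
Every $\D\in\mc V$ has $\mu_s(\D)\le1/3$. Almost surely, for every $\D\in\mc V$, each Lasso problem in~\eqref{eq:problem} has a unique solution, and this solution has the true signs. Hence $\fy=\Phi_\lambda$ on $\mc V$.
\end{lem}

Let $\m z\in\R^p$ be the minimizer in~\eqref{eq:phi} at $\D=\D^0$, padded with zeros, and let $\m e\triangleq\m y-\D^0\m z$. Let $\Pi$ be the orthogonal projection onto the tangent space $\{\m H:\m d_j^{0T}\m h_j=0\text{ for all }j\}$. The negative gradient of $\phi_\eta$ on $\mc D$ at $\D^0$ and its sample mean are
\[
\m Z\triangleq\Pi(\m e\m z^T),\qquad\bar{\m Z}\triangleq\frac1L\sum\nolimits_i\m Z_i .
\]

\begin{lem}\label{lem:moments}
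Let $b\triangleq3\lambda\sqrt sM_x$ and $v\triangleq3\lambda M_x\|\D^0\|_2\,s/p$. For $0\le\eta\le\lambda$ and every $\m M$,
\[
\|\m Z\|_F\le b,\qquad\E\ip{\m Z}{\m M}^2\le v^2\|\m M\|_F^2,\qquad\|\E\m Z\|_F\le\alpha\bar\lambda C_{\min}/72 .
\]
\end{lem}

\begin{lem}\label{lem:growth}
Fix $\eta\in[0,\lambda]$ and let $L\ge C\kappa p\ell$. With probability at least $1-0.3e^{-u}$, every $\D=\D^0+\Dl\in\mc V$ satisfies
\begin{equation}\label{eq:growth}
\Phi_\eta(\D)-\Phi_\eta(\D^0)\ge\frac\alpha{20}\|\Dl\|_F^2-\ip{\bar{\m Z}}{\Dl}.
\end{equation}
\end{lem}

\subsection{Sample Complexity for Dictionary Identifiability}
It remains to bound the linear term in~\eqref{eq:growth}. The difference $\Dl$ of two members of $\Kc$ lies in the cone $\mathrm{cl}(\mc L^{N,2r})$. Let $\mc T$ be the set of members of this cone with unit Frobenius norm, and put $\|\m S\|_{\mc T}\triangleq\max_{\m M\in\mc T}\ip{\m S}{\m M}$. Then $\ip{\m S}{\Dl}\le\|\m S\|_{\mc T}\|\Dl\|_F$.

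\textbf{Covering Numbers:} We cover the directions $\mc T$, with no restriction on the size of the Kronecker terms.

\begin{lem}\label{lem:cover}
For $0<\varepsilon\le1$ we have $\mc N(\mc T,\varepsilon)\le(77N/\varepsilon)^{4\nu}$. Consequently, a random matrix $\m S$ as in Lemma~\ref{lem:dudley} satisfies $\|\m S\|_{\mc T}\le CK\sqrt w$ with probability at least $1-0.1e^{-u}$.
\end{lem}

\begin{lem}\label{lem:dev}
Let $\m W\triangleq\bar{\m Z}-\E\m Z$ and fix $\mc S$. Each of the following holds with probability at least $1-0.4e^{-u}$:
\begin{align}
\|\m W\|_{\mc T}&\le C\big(v\sqrt{w/L}+b\sqrt{w\ell}/L\big),\label{eq:devT}\\
\|\m W^{(\mc S)}\|_2&\le C\big(v\sqrt{d_{\mc S}\ell/L}+b\ell/L\big).\label{eq:devS}
\end{align}
\end{lem}

We can now state our main result. The target accuracy enters through
\[
\tau\triangleq\frac{\sqrt\kappa\,\lambda}{\chi\rho}\le\frac{\sqrt\kappa}{4\rho}.
\]

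\begin{thm}\label{thm:main}
Let $\D^0\in\Kc$, let Assumptions~\ref{as:coef}--\ref{as:par} hold, and let $\bar\lambda C_{\min}<\rho\le\rho_0$. Suppose that either
\begin{equation}\label{eq:La}
L\ge C\big(s\|\D^0\|_2^2\,w\,\tau^2+p\sqrt{w\ell}\;\tau\big),
\end{equation}
or, for some nonempty proper subset $\mc S\subset[N]$,
\begin{equation}\label{eq:Lb}
L\ge Cs\|\D^0\|_2^2\,r\,d_{\mc S}\,\ell\,\tau^2 .
\end{equation}
Then, with probability at least $1-e^{-u}$, we have $\fy(\D)>\fy(\D^0)$ for all $\D\in\Kc\cap\mc V$ with $\|\D-\D^0\|_F\ge\rho$. On this event, for every closed $\mc C\subseteq\Kc$ containing $\D^0$, Problem~\eqref{eq:problem} has a local minimizer $\D^*$ with $\|\D^*-\D^0\|_F<\rho$.
\end{thm}

\begin{proof}
The definitions give the first two of the relations
\begin{equation}\label{eq:scales}
v=3\alpha\rho\cdot\sqrt s\,\|\D^0\|_2\,\tau,\qquad b=3\alpha\rho\cdot p\tau,\qquad\tau\ge\kappa,\qquad\|\D^0\|_2^2\,d_{\mc S}\ge p .
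\end{equation}
The third follows from $\rho\le\lambda/M_x$. The fourth follows from $\|\D^0\|_2^2\ge\max\{1,p/m\}\ge\sqrt{p/m}$. By~\eqref{eq:scales} and $\ell\le2w$, each of~\eqref{eq:La} and~\eqref{eq:Lb} implies the hypothesis of Lemma~\ref{lem:growth}.

Take $\eta=\lambda$. Under~\eqref{eq:La}, inequality~\eqref{eq:devT} gives $\|\m W\|_{\mc T}\le\alpha\rho/30$. Under~\eqref{eq:Lb} the same bound follows from~\eqref{eq:devS}, because unfoldings of members of $\mc T$ have rank at most $2r$ and so $\|\m W\|_{\mc T}\le\sqrt{2r}\|\m W^{(\mc S)}\|_2$. Also $\|\E\m Z\|_F\le\alpha\rho/72$ by Lemma~\ref{lem:moments}. By Lemmas~\ref{lem:sign} and~\ref{lem:growth}, with probability at least $1-e^{-u}$ every $\D=\D^0+\Dl\in\Kc\cap\mc V$ therefore satisfies
\begin{equation}\label{eq:final}
\fy(\D)-\fy(\D^0)\ge\alpha\|\Dl\|_F\Big(\frac{\|\Dl\|_F}{20}-\frac\rho{72}-\frac\rho{30}\Big).
\end{equation}
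The right side is positive when $\|\Dl\|_F\ge\rho$.

The set $\{\D\in\mc C:\|\D-\D^0\|_F\le\rho\}$ is compact, lies in $\mc V$, and contains $\D^0$. The continuous function $\fy=\Phi_\lambda$ attains its minimum over this set at some $\D^*$. By~\eqref{eq:final}, $\|\D^*-\D^0\|_F<\rho$, so $\D^*$ is a local minimizer over $\mc C$.
\end{proof}

Since $s\|\D^0\|_2^2\le p$ and $\tau\ge1$, condition~\eqref{eq:La} holds whenever
\begin{equation}\label{eq:simple}
L\ge C\kappa\,p\,(\nu\log N+u)\,\rho^{-2}.
\end{equation}
In comparison, \cite[Thm.~2]{GSSB} requires
\[
\frac L{\log L}\ge Cp^2(\nu\log c_0+u)\frac{M_y^4}{\big(\rho(\rho-\bar\lambda C_{\min})s\chi^2\big)^2},
\]
where $M_y$ bounds $\|\m y\|_2$ and $c_0$ depends on the constraint set. Thus even~\eqref{eq:simple} removes the factor $p$ in question, along with the factor $\log L$ and the divergence as $\rho\downarrow\bar\lambda C_{\min}$.

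\section{Identifiability in the Tractable LSR-DL Problems}\label{sec:tract}
We next carry the improvement over to the two relaxations of Problem~\eqref{eq:problem} proposed in~\cite{GSSB}.

\subsection{Regularization-based LSR Dictionary Learning}
Here the objective is $\fy^{\mathrm{reg}}(\D)\triangleq\fy(\D)+\lambda_1\sum_{n=1}^N\trn{\D^{(n)}}$, and it is minimized over all of $\mc D$. Lemma~\ref{lem:growth} still applies, since it places no structural condition on $\D$.

\begin{thm}\label{thm:reg}
Let $\D^0\in\Kc$, let Assumptions~\ref{as:coef}--\ref{as:par} hold, and let $\bar\lambda C_{\min}<\rho\le\rho_0$. Set $\lambda_1=\alpha\rho/(90N\sqrt r)$ and suppose that
\[
L\ge CN^2s\|\D^0\|_2^2\,r\,\big(\min\nolimits_nd_n\big)\,\ell\,\tau^2 .
\]
Then, with probability at least $1-e^{-u}$, the function $\fy^{\mathrm{reg}}$ has a local minimizer $\D^*$ over $\mc D$ with $\|\D^*-\D^0\|_F<\rho$.
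\end{thm}

\begin{proof}
Let $\m A$ have rank at most $r$. Split a matrix $\m B$ as $\m B'+\m B''$, where $\m B''$ is obtained by projecting $\m B$ off the column and row spaces of $\m A$. Then $\m B'$ has rank at most $2r$, $\|\m B'\|_F\le\|\m B\|_F$, and $\trn{\m A+\m B''}=\trn{\m A}+\trn{\m B''}$. Hence
\begin{equation}\label{eq:decomp}
\trn{\m A+\m B}-\trn{\m A}\ge\trn{\m B''}-\trn{\m B'}\ge\trn{\m B}-2\sqrt{2r}\|\m B\|_F .
\end{equation}

Let $n$ minimize $d_n$ and take $\eta=\lambda$. By~\eqref{eq:scales} and Lemmas~\ref{lem:growth} and~\ref{lem:dev}, both~\eqref{eq:growth} and $\|\m W^{(n)}\|_2\le\lambda_1$ hold with probability at least $1-e^{-u}$. On this event $\ip{\m W}{\Dl}\le\lambda_1\trn{\Dl^{(n)}}$. Applying~\eqref{eq:decomp} to all $N$ unfoldings shows that the penalty changes by at least
\[
\lambda_1\trn{\Dl^{(n)}}-2N\sqrt{2r}\,\lambda_1\|\Dl\|_F\ge\ip{\m W}{\Dl}-\frac{\alpha\rho}{30}\|\Dl\|_F
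\]
when $\D^0$ is replaced by $\D^0+\Dl$. Therefore~\eqref{eq:final} holds for $\fy^{\mathrm{reg}}$ on all of $\mc V$. The compactness argument of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Factorization-based LSR Dictionary Learning}
Here $\fy(\sum_k\bigotimes_n\D_n^k)$ is minimized over tuples $(\D_n^k)$ whose sum lies in $\mc D$. When $N\ge3$ and $r\ge2$, each Kronecker term must also obey a fixed norm bound.

\begin{cor}\label{cor:fac}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold and that $\D^0$ is represented by a feasible tuple. With probability at least $1-e^{-u}$, the factorized problem has a local minimizer whose dictionary is within distance $\rho$ of $\D^0$.
\end{cor}

\begin{proof}
The map from feasible tuples to dictionaries is continuous, and its image $\mc C$ is one of the closed sets listed after~\eqref{eq:problem}. Any preimage of the local minimizer $\D^*\in\mc C$ from Theorem~\ref{thm:main} is therefore a local minimizer.
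\end{proof}

\subsection{Discussion}\label{sec:disc}
Table~\ref{tab} compares the bounds when $s,\kappa,N,u$ are bounded, $m\le p$, and $\|\D^0\|_2^2=O(p/m)$, as for a nearly tight frame. We take $\lambda$ of the smallest admissible order, $M_\epsilon+\rho M_x$. Recall that $\tau=O(1/\rho)$, and note that $rd_1=\nu$ when $N=2$. For matrix data the regularized problem thus has the same guarantee as~\eqref{eq:Lb}. The last row is the case $N=2$, $r=m_2=p_2=1$, so the improvement also applies to the unstructured result of~\cite{GJB}.

\begin{table}[ht]
\caption{Orders of sufficient sample sizes}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem}&\textbf{Previous}&\textbf{This paper}\\ \hline
Rank-constrained or factorized&$p^2\nu\rho^{-2}$ \cite{GSSB}&$(p/m)\nu\tau^2+p\tau\sqrt{\nu\log p}$\\ \hline
The same, $N=2$&$p^2\nu\rho^{-2}$ \cite{GSSB}&$(p/m)\nu\tau^2\log p$\\ \hline
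Regularized&$mp^3\tau^2$, only for $r=1$ \cite{GSSB}&$(p/m)\,r\,(\min_nd_n)\,\tau^2\log p$\\ \hline
Unstructured&$mp^3\tau^2$ \cite{GJB}&$p^2\tau^2\sqrt{\log p}$\\ \hline
\end{tabular}
\end{table}

\section{Minimax Sample Complexity of the LSR-DL Problem}\label{sec:minimax}
The preceding results do not reach errors below $\bar\lambda C_{\min}$, because $\E\m Z$ need not vanish when $\eta=\lambda$. In this section we remove that floor and show that the resulting rate cannot be improved.

\subsection{Refitting-based LSR Dictionary Learning}
Let $\widetilde\D\in\mc D$ be a preliminary estimate, which may depend on the samples. Let $\widehat\J_i$ be the support of the Lasso solution for $\m y_i$ with dictionary $\widetilde\D$. For a radius $R$, let $\widehat\D$ be any solution of
\begin{equation}\label{eq:refit}
\min\Big\{\sum\nolimits_{i=1}^L\min_{\m h}\|\m y_i-\D_{\widehat\J_i}\m h\|_2^2\ :\ \D\in\mc C,\ \|\D-\widetilde\D\|_{[s]}\le R\Big\}.
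\end{equation}

\begin{assum}[Sub-Gaussian Noise]\label{as:subg}
The noise is centered and independent of $\m x^0$, and $\|\m a^T\eps\|_{\psi_2}\le\sigma_\psi\|\m a\|_2$ for all $\m a$.
\end{assum}

\begin{thm}\label{thm:refit}
Let $\mc C\subseteq\Kc$ be closed and contain $\D^0$. Let Assumptions~\ref{as:coef}--\ref{as:subg} hold, and let $L\ge C\kappa p\ell$. With probability at least $1-e^{-u}$, for all $\widetilde\D$ and $R$ with $\|\widetilde\D-\D^0\|_{[s]}\le R\le\rho_0/2$,
\[
\|\widehat\D-\D^0\|_F^2\le C\,\frac{\sigma_\psi^2\,p\,(\nu\log N+u)}{s\chi^2L}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sign}, $\widehat\J_i=\J_i$, so the objective in~\eqref{eq:refit} is $2L\Phi_0$. The feasible set is compact, contains $\D^0$, and lies in $\mc V$. Hence $\Phi_0(\widehat\D)\le\Phi_0(\D^0)$, and on the event of Lemma~\ref{lem:growth} with $\eta=0$,
\begin{equation}\label{eq:refitbasic}
\|\widehat\D-\D^0\|_F\le20\|\bar{\m Z}\|_{\mc T}/\alpha .
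\end{equation}

Fix $\m M$ and put $\m H=\Pi\m M$. Let $\m A=\D^0_\J$, let $\m A^+$ be its pseudoinverse, and let $\m P=\m A\m A^+$. For $\eta=0$ we have $\m e=(\m I-\m P)\eps$ and $\m z_\J=\m x^0_\J+\m A^+\eps$, so
\[
\ip{\m Z}{\m M}=\eps^T(\m I-\m P)\m H\m x^0+\eps^T(\m I-\m P)\m H_\J\m A^+\eps .
\]
Condition on $\m x^0$. The first term is centered and has $\psi_2$ norm at most $\sigma_\psi\|\m H\m x^0\|_2$. The second is centered because the noise is white and $\m A^+(\m I-\m P)=\m 0$. Since $\|\m A^+\eps\|_2\le2M_\epsilon/\sqrt3\le\chi$, its square is at most $\chi^2\sum_{j\in\J}(\eps^T(\m I-\m P)\m h_j)^2$. By the triangle inequality for the $\psi_1$ norm, its $\psi_2$ norm is at most $\sigma_\psi\chi\|\m H_\J\|_F$.

Conditionally on all the coefficient vectors we thus have
\[
\|\ip{\bar{\m Z}}{\m M}\|_{\psi_2}^2\le\frac{C\sigma_\psi^2}{L^2}\sum_iq_i(\m H),\qquad q_i(\m H)\triangleq\|\m H\m x_i^0\|_2^2+\chi^2\|\m H_{\J_i}\|_F^2 .
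\]
These forms depend only on the coefficients. They satisfy $\E q_i(\m H)=2\alpha\|\m H\|_F^2$ and $q_i(\m H)\le2M_x^2\|\m H\|_F^2$, and $M_x^2=\kappa p\alpha$. By~\eqref{eq:forms}, with probability at least $1-0.1e^{-u}$ their average is at most $3\alpha\|\m H\|_F^2$ for all $\m H$. For such coefficients, Lemma~\ref{lem:cover} gives $\|\bar{\m Z}\|_{\mc T}\le C\sigma_\psi\sqrt{\alpha w/L}$ with conditional probability at least $1-0.1e^{-u}$. Substituting in~\eqref{eq:refitbasic} proves the theorem.
\end{proof}

\textit{Remark.} The preliminary estimate can be the minimizer from Theorem~\ref{thm:main} if $\rho\le\rho_0/2$. It can also be any dictionary with columnwise error at most $\rho_0/(2\sqrt{s+1})$. The theorem extends to $\mc N(\m 0,\sigma^2\m I)$ noise, with $\sigma_\psi=C\sigma$ and probability $1-2e^{-u}$, provided that Assumption~\ref{as:par} holds with $M_\epsilon=\sigma(\sqrt m+\sqrt{2u+2\log(2L)})$. Indeed, each noise vector exceeds this norm with probability at most $e^{-u}/(2L)$. Conditioned on not exceeding it, the noise is still centered, white, and sub-Gaussian.

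\subsection{Lower Bounds}
The lower bounds of~\cite{JEG,SBS} use Gaussian noise. To stay within Assumption~\ref{as:noise}, we let the noise be independent of $\m x^0$, with i.i.d.\ entries of density
\begin{equation}\label{eq:cos}
g(t)=\frac1a\cos^2\Big(\frac{\pi t}{2a}\Big)\ \text{ on }[-a,a],\qquad\sigma^2=\Big(\frac13-\frac2{\pi^2}\Big)a^2 .
\end{equation}
As $a\le3\sigma$, Assumptions~\ref{as:noise} and~\ref{as:subg} hold with $M_\epsilon=3\sigma\sqrt m$ and $\sigma_\psi=C\sigma$.

Fix a known reference dictionary $\Db\in\mc K^{N,1}$ and a radius $R\le1$, and define
\[
\mc X\triangleq\{\D\in\mc K^{N,r}:\|\D-\Db\|_{[s]}\le R\}.
\]
Let $L^*(\rho)$ be the least $L$ for which some estimator satisfies $\mathbb P(\|\widehat\D-\D^0\|_F\ge\rho)<1/4$ for every $\D^0\in\mc X$.

\begin{thm}\label{thm:lower}
Let the coefficients have any distribution that satisfies Assumption~\ref{as:coef}, with $s\le p/2$. Let the noise follow~\eqref{eq:cos}, and let $0<\rho\le R/(4\sqrt s)$. For every mode $n$ with $m_n\ge2$,
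\begin{equation}\label{eq:low1}
L^*(\rho)>\frac{(\min\{rm_n,m\}-1)\,p_n}{166}\cdot\frac{\sigma^2}{\alpha\rho^2}.
\end{equation}
If $r\ge2$, then also
\begin{equation}\label{eq:low2}
L^*(\rho)>\frac p{2s}\log p_n .
\end{equation}
\end{thm}

\begin{proof}
We take $n=1$; the other modes differ only in the order of the factors. After rescaling the factors, we can write $\Db=\bigotimes_n\Db_n$ with unit-norm columns $\bar{\m d}_{n,j}$ in each $\Db_n$.

We first build a large family of LSR matrices that satisfy all $p$ column constraints. For each $n\ge2$, extend every column of $\Db_n$ to an orthonormal basis of $\R^{m_n}$. This gives matrices $\m U_n^1=\Db_n,\m U_n^2,\dots,\m U_n^{m_n}$ whose columns with any common index are orthonormal. The $m/m_1$ products $\bigotimes_{n\ge2}\m U_n^{k_n}$ have the same property. Choose $r'=\min\{r,m/m_1\}$ of these products, $\m B^1,\dots,\m B^{r'}$, with $\m B^1=\bigotimes_{n\ge2}\Db_n$. For $\m A\in\R^{r'm_1\times p_1}$ with stacked blocks $\m A^k\in\R^{m_1\times p_1}$, set
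\[
\Psi(\m A)\triangleq\sum\nolimits_{k=1}^{r'}\m A^k\otimes\m B^k\in\mc L^{N,r}.
\]
Column $(j,j')$ of $\Psi(\m A)$ has norm $\|\m a_j\|_2$. Hence $\sqrt{p_1/p}\,\Psi$ is a linear isometry. Moreover $\Db=\Psi(\bar{\m A})$, where $\bar{\m A}$ is $\Db_1$ padded with zero blocks.

Let $d=(r'm_1-1)p_1$. Let $\m E_1,\dots,\m E_d$ be the matrices $\sqrt{p_1/p}\,\Psi(\m a\m 1_j^T)$, where $j\in[p_1]$ and $\m a$ runs through an orthonormal basis of $\bar{\m a}_j^\perp$. They are orthonormal and orthogonal to $\Db$. With $\delta^2=8\rho^2/d$ and $\gamma=8\rho^2/p\le1$, define
\[
\D_\omega\triangleq\sqrt{1-\gamma}\,\Db+\delta\sum\nolimits_{k=1}^d\omega_k\m E_k,\qquad\omega\in\{-1,1\}^d .
\]
Each $\D_\omega$ is in the range of $\Psi$, and its columns have squared norm $1-\gamma+\delta^2d/p=1$. Also $\|\D_\omega-\Db\|_F^2\le p\gamma^2+8\rho^2\le16\rho^2\le R^2$. Thus $\D_\omega\in\mc X$.

Next we show that neighboring members are hard to distinguish, even if the coefficients are revealed. Let $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. This quantity is subadditive over products, and total variation distance is at most $h$. The function $\sqrt g$ is Lipschitz on $\R$ with $\int((\sqrt g)')^2=\pi^2/(4a^2)$, so $h^2(g,g(\cdot-t))\le\pi^2t^2/(4a^2)$. If $\omega$ and $\omega'$ differ in one coordinate, the corresponding laws of $(\m x_i^0,\m y_i)_{i=1}^L$ therefore satisfy
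\[
h^2\le\frac{\pi^2L}{4a^2}\,\E\|(\D_\omega-\D_{\omega'})\m x^0\|_2^2=\Big(\frac{\pi^2}3-2\Big)\frac{8L\alpha\rho^2}{d\sigma^2}.
\]
If $L$ is at most the right side of~\eqref{eq:low1}, this is at most $1/16$. The total variation distance is then at most $1/4$.

Draw $\omega$ uniformly. For any estimator, set $\widehat\omega_k=1$ if $\ip{\widehat\D}{\m E_k}\ge0$ and $\widehat\omega_k=-1$ otherwise. Each $\widehat\omega_k$ is wrong with probability at least $3/8$. The fraction of wrong coordinates lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/4$. Each wrong coordinate contributes at least $\delta^2$ to $\|\widehat\D-\D_\omega\|_F^2$, and $\delta^2d/8=\rho^2$. This proves~\eqref{eq:low1}.

For~\eqref{eq:low2}, choose unit vectors $\m d_j'\in\R^{m_1}$ with $\|\m d_j'-\bar{\m d}_{1,j}\|_2=2\rho$. For $\omega\in\{0,1\}^{p_1}$ put
\[
\D'_\omega\triangleq\Db+\Big(\sum\nolimits_j\omega_j(\m d_j'-\bar{\m d}_{1,j})\m 1_j^T\Big)\otimes\bigotimes\nolimits_{n\ge2}\big(\bar{\m d}_{n,1}\m 1_1^T\big).
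\]
The bit $\omega_j$ moves column $(j,1,\dots,1)$ to another unit vector at distance $2\rho$ and changes nothing else. So $\D'_\omega\in\mc K^{N,2}$ and $\|\D'_\omega-\Db\|_{[s]}\le2\rho\sqrt{s+1}\le R$.

Let $U$ count those of the $p_1$ columns that occur in no support. If $L\le\frac p{2s}\log p_1$, then $\E U=p_1(1-s/p)^L\ge p_1e^{-2Ls/p}\ge1$. Two given columns are both missed by one support with probability at most $(1-s/p)^2$. Hence $\E U^2\le\E U+(\E U)^2$, and $\mathbb P(U\ge1)\ge(\E U)^2/\E U^2\ge1/2$. Draw $\omega$ uniformly. When $U\ge1$, flipping the bit of the first missed column leaves the data unchanged and moves the dictionary by $2\rho$. The error is then at least $\rho$ with conditional probability at least $1/2$, which proves~\eqref{eq:low2}.
\end{proof}

\subsection{Discussion}
The two preceding theorems can be applied to the same class of dictionaries.

\begin{cor}\label{cor:minimax}
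Let Assumption~\ref{as:coef} and~\eqref{eq:cos} hold with $\sigma\sqrt m\le\underline x/48$. Suppose that $r\ge2$, and that $m_n\ge2$ and $rm_n\le m\le p$ for all $n$. Let $\mu_s(\Db)\le1/8$, $s\|\Db\|_2^2\le p/64$, and $R=\underline x/(112M_x)$. Then, for all $0<\rho\le R/(4\sqrt s)$,
\[
\frac cN\Big(\frac{p\nu}{m\,\SNR\,\rho^2}+\frac{p\log p}s\Big)\le L^*(\rho)\le C\Big(\frac{p\nu\log N}{m\,\SNR\,\rho^2}+\kappa p\log p\Big).
\]
For $r=1$ the same holds without the term $(p\log p)/s$ on the left.
\end{cor}

\begin{proof}
Note that $\sigma^2/\alpha=p/(m\,\SNR)$. The lower bound follows from Theorem~\ref{thm:lower}, since $\max_n(rm_n-1)p_n\ge\nu/(2N)$ and $\max_n\log p_n\ge(\log p)/N$.

For the upper bound take $\lambda=\underline x/4$, so that $M_\epsilon\le\lambda/4$. We have $\sqrt sR\le1/112$. Let $\D^0\in\mc X$. Inequality~\eqref{eq:coh} in the Appendix, centered at $\Db$, gives $\mu_s(\D^0)\le1/4$. Averaging over $s$-subsets of the columns gives $\|\D^0-\Db\|_F\le R\sqrt{p/s}$, so $\sqrt\theta\le1/8+R\le1/4$. Finally $\rho_0\ge\lambda/(14M_x)=2R$. Theorem~\ref{thm:refit} now applies with $\widetilde\D=\Db$, $\mc C=\Kc$, and $u=2$.
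\end{proof}

The hypotheses admit overcomplete dictionaries. For example, each $\Db_n$ can be an identity matrix concatenated with a normalized Hadamard matrix of order $m_n\ge64s^2$.

The lower bound also shows how close the original objective comes to optimality. In the regime of Section~\ref{sec:disc} with $\lambda$ of order $\sigma\sqrt m$, the quantity $(p/m)\nu\tau^2$ has order $p\nu/(m\,\SNR\,\rho^2)$. For $N=2$, all three formulations of~\cite{GSSB} therefore come within a factor $\log p$ of~\eqref{eq:low1} at the accuracies they cover.

\section{Conclusion}\label{sec:conc}
We showed that the sample complexity of local LSR dictionary identification is smaller than the bound of~\cite{GSSB} by at least the factor $p$ left open there. The result needs no bound on the Kronecker terms and has a counterpart for the regularized problem at every separation rank. Under the conditions of Corollary~\ref{cor:minimax}, with $r\ge2$ and $N$, $s$, and $\kappa$ bounded, the local minimax sample complexity is $\Theta\big(p\log p+p\nu/(m\,\SNR\,\rho^2)\big)$.

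Some questions remain. For $N\ge3$ we do not know whether the term $p\sqrt{w\ell}\,\tau$ in~\eqref{eq:La} is needed for the $\ell_1$ objective. The accuracy-independent terms in Corollary~\ref{cor:minimax} differ by a factor $N\kappa s$, and for $r=1$ that term may be reducible. Finally, our guarantees are local and statistical. We do not claim an efficient algorithm for~\eqref{eq:problem} or~\eqref{eq:refit}.

\appendix[Proofs of Lemmas]
We repeatedly use a consequence of diagonal dominance. If $\D\in\mc D$, $|\J|\le s$, and $\mu_s(\D)\le t<1$, then $\D_\J^T\D_\J$ has eigenvalues in $[1-t,1+t]$, and its inverse has $\ell_\infty\to\ell_\infty$ norm at most $1/(1-t)$.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $\Dl=\D-\D^0$ have columns $\bm\delta_j$. For $|\J|\le s$ and $j\notin\J$,
\[
\|\D_\J^T\m d_j-\D_\J^{0T}\m d_j^0\|_1=\|\Dl_\J^T\m d_j+\D_\J^{0T}\bm\delta_j\|_1\le\sqrt s\,\big(\|\Dl_\J\|_F+\sqrt{5/4}\,\|\bm\delta_j\|_2\big).
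\]
By the Cauchy--Schwarz inequality, and using only $\mu_s(\D^0)\le1/4$, we obtain
\begin{equation}\label{eq:coh}
\mu_s(\D)\le\mu_s(\D^0)+\tfrac32\sqrt s\,\|\D-\D^0\|_{[s]} .
\end{equation}
For $\D\in\mc V$, \eqref{eq:basic} then gives $\mu_s(\D)\le\mu+\frac3{28}(1-2\mu)\le\frac13$.

Now let $\J$ be the true support and put $\m n=\m y-\D\m x^0$. Then $\|\m n\|_2\le M_\epsilon+\rho_0M_x\le\lambda$. The minimizer in~\eqref{eq:phi} for $\eta=\lambda$ is $\m h=\m x^0_\J+(\D_\J^T\D_\J)^{-1}(\D_\J^T\m n-\lambda\m s_\J)$. It satisfies $\|\m h-\m x^0_\J\|_\infty\le3\lambda<\underline x$, so $\sgn(\m h)=\m s_\J$.

The residual $\m y-\D_\J\m h$ is the sum of an orthogonal projection of $\m n$ and the vector $\lambda\D_\J(\D_\J^T\D_\J)^{-1}\m s_\J$. For $j\notin\J$, by~\eqref{eq:coh} and $\lambda\sqrt s\le M_x/4$,
\[
|\m d_j^T(\m y-\D_\J\m h)|\le\|\m n\|_2+\tfrac32\lambda\mu_s(\D)\le M_\epsilon+\tfrac{25}{16}\rho_0M_x+\tfrac32\lambda\mu<M_\epsilon+\tfrac72\rho_0M_x+2\lambda\mu=\lambda .
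\]
Also $\D_\J^T(\m y-\D_\J\m h)=\lambda\m s_\J$. Thus $\m h$, padded with zeros, satisfies the Lasso optimality conditions. It is the only solution, because the inequalities off $\J$ are strict and $\D_\J$ has full column rank.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $\m A=\D_\J^0$, $\m G=\m A^T\m A$, and $\m P=\m A\m G^{-1}\m A^T$. Then
\begin{equation}\label{eq:ze}
\m z_\J=\m x_\J^0+\m G^{-1}(\m A^T\eps-\eta\m s_\J),\qquad\m e=(\m I-\m P)\eps+\eta\m A\m G^{-1}\m s_\J,\qquad\m A^T\m e=\eta\m s_\J .
\end{equation}
We have $\|\m z-\m x^0\|_\infty\le\frac43(M_\epsilon+\lambda)\le\frac23\underline x$ and $\|\m e\|_2^2\le M_\epsilon^2+\frac43\lambda^2s$. Hence
\begin{equation}\label{eq:bounds}
\sgn(\m z)=\m s,\qquad\|\m z\|_2\le\tfrac53M_x,\qquad\|\m e\|_2\le\sqrt{7/3}\,\lambda\sqrt s\le\tfrac12M_x ,
\end{equation}
and so $\|\m Z\|_F\le\|\m e\|_2\|\m z\|_2\le b$.

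Assumptions~\ref{as:coef} and~\ref{as:noise}, together with $(\m I-\m P)\m A=\m 0$, give
\begin{align}
\E\{\m z_\J\m z_\J^T|\J\}&=\chi^2\m I-2\eta\,\E|x|\,\m G^{-1}+\eta^2\m G^{-2}+\sigma^2\m G^{-1},\label{eq:zz}\\
\E\{\m e\m e^T|\J\}&=\sigma^2(\m I-\m P)+\eta^2\m A\m G^{-2}\m A^T,\label{eq:ee}\\
\E\{\m e\m z_\J^T|\J\}&=\eta\m A\m Q,\qquad\m Q\triangleq\E|x|\,\m G^{-1}-\eta\m G^{-2}.\label{eq:ez}
\end{align}
Two distinct indices both lie in $\J$ with probability $\pi_2=\frac{s(s-1)}{p(p-1)}\le(s/p)^2$. Put $\Gamma(\m M)\triangleq\E\|\m A^T\m M_\J\|_F^2$. If $\m H$ is tangent, then $\D^{0T}\m H$ has zero diagonal. For tangent $\m H$ and arbitrary $\m M$ we therefore have
\begin{equation}\label{eq:Gamma}
\Gamma(\m H)=\pi_2\|\D^{0T}\m H\|_F^2\le\theta\,\frac sp\|\m H\|_F^2,\qquad\Gamma(\m M)\le\frac54\cdot\frac sp\|\m M\|_F^2 .
\end{equation}
By~\eqref{eq:ee} and $\sigma^2\le\lambda^2\theta$,
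\begin{equation}\label{eq:Me}
\E\|\m M_\J^T\m e\|_2^2\le\lambda^2\Big(\theta\,\frac sp\|\m M\|_F^2+\frac{16}9\Gamma(\m M)\Big).
\end{equation}
With $\m H=\Pi\m M$ we have $\ip{\m Z}{\m M}=\m z_\J^T\m H_\J^T\m e$. So~\eqref{eq:bounds}, \eqref{eq:Gamma}, and~\eqref{eq:Me} give
\[
\E\ip{\m Z}{\m M}^2\le\Big(\frac{25}9\Big)^2M_x^2\lambda^2\theta\,\frac sp\|\m H\|_F^2\le v^2\|\m M\|_F^2 .
\]

It remains to bound the mean. Pad $\m Q$ with zeros to a $p\times p$ matrix, and let $\m B$ be the off-diagonal part of its expectation. The projection $\Pi$ annihilates $\D^0$ times any diagonal matrix, so~\eqref{eq:ez} gives $\E\m Z=\eta\Pi(\D^0\m B)$. Before padding,
\[
\m Q-(\E|x|-\eta)\m I=(\m I-\m G)\,\m G^{-1}\big(\E|x|\,\m I-\eta(\m I+\m G^{-1})\big).
\]
The last factor has eigenvalues in $[0,\E|x|]$. Hence the off-diagonal part of $\m Q$ has Frobenius norm at most $\frac43\E|x|\cdot\|\m G-\m I\|_F$. By the Cauchy--Schwarz inequality, $B_{jk}^2\le\pi_2\E Q_{jk}^2$ for $j\ne k$. Since $\E\|\m G-\m I\|_F^2=\pi_2\|\D^{0T}\D^0-\m I\|_F^2$, we get
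\[
\|\E\m Z\|_F\le\frac43\lambda\,\E|x|\cdot\|\D^0\|_2\Big(\frac sp\Big)^2\|\D^{0T}\D^0-\m I\|_F\le\frac{\alpha\bar\lambda C_{\min}}{72}.
\]
The last step uses $(\|\D^0\|_2+1)^2\ge4\|\D^0\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We keep the notation of the preceding proof and define the linear map $\mc R(\m M)\triangleq\m A^T\m M\m z-\m M_\J^T\m e$.

\textit{Expansion.} Substitute $\m h=\m z_\J+\m k$ in~\eqref{eq:phi}. Since $\m A^T\m e=\eta\m s_\J$, the function being minimized equals
\[
\phi_\eta(\D^0)-\m e^T\Dl\m z+\tfrac12\|\Dl\m z\|_2^2+\m k^T\big(\mc R(\Dl)+\Dl_\J^T\Dl\m z\big)+\tfrac12\|\D_\J\m k\|_2^2 .
\]
By Lemma~\ref{lem:sign}, $\|\D_\J\m k\|_2^2\ge\frac23\|\m k\|_2^2$.

Both dictionaries have unit-norm columns, so $\m d_j^{0T}\bm\delta_j=-\frac12\|\bm\delta_j\|_2^2$. Thus $\Dl=\m H-\D^0\bm\Lambda$, where $\m H=\Pi\Dl$ and $\bm\Lambda$ is diagonal with entries $\frac12\|\bm\delta_j\|_2^2$. By~\eqref{eq:ze} and~\eqref{eq:bounds}, $\m e^T\D^0\bm\Lambda\m z=\eta\sum_j\Lambda_{jj}|z_j|\ge0$. Hence $\m e^T\Dl\m z\le\m e^T\m H\m z=\ip{\m Z}{\Dl}$. Minimizing over $\m k$ and using $\|\Dl_\J\|_2\le\rho_0\le1/14$ yields
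\begin{equation}\label{eq:point}
\phi_\eta(\D)-\phi_\eta(\D^0)\ge-\ip{\m Z}{\Dl}+\frac12\|\Dl\m z\|_2^2-\frac34\Big(\|\mc R(\Dl)\|_2+\frac1{14}\|\Dl\m z\|_2\Big)^2 .
\end{equation}
We also have $\|\m H\|_F\le\|\Dl\|_F$ and $\|\D^0\bm\Lambda\|_F\le\frac12\rho_0\|\Dl\|_F\le\|\Dl\|_F/28$.

\textit{Expectations.} An eigenvalue $t\le4/3$ of $\m G^{-1}$ corresponds to the eigenvalue $\chi^2-2\eta t\,\E|x|+\eta^2t^2+\sigma^2t$ of~\eqref{eq:zz}. Since $\eta t\le\E|x|/3\le\chi/3$ and $\sigma^2\le\chi^2/256$, this lies in $[\frac49\chi^2,1.01\chi^2]$. It follows that
\[
\tfrac49\alpha\|\m M\|_F^2\le\E\|\m M\m z\|_2^2\le1.01\alpha\|\m M\|_F^2,\qquad\E\|\m A^T\m M\m z\|_2^2\le1.01\chi^2\Gamma(\m M).
\]
Combine the second bound with~\eqref{eq:Gamma}, \eqref{eq:Me}, $\theta\le1/16$, and $\lambda\le\chi/4$. For all tangent $\m H$ and all $\m M$, Minkowski's inequality gives
\begin{align*}
\big(\E\|\mc R(\m H)\|_2^2\big)^{1/2}&\le\Big(\tfrac{\sqrt{1.01}}4+\tfrac5{48}\Big)\sqrt\alpha\,\|\m H\|_F\le0.356\sqrt\alpha\,\|\m H\|_F,\\
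\big(\E\|\mc R(\m M)\|_2^2\big)^{1/2}&\le\Big(\sqrt{1.2625}+\sqrt{\tfrac1{256}+\tfrac5{36}}\Big)\sqrt\alpha\,\|\m M\|_F\le1.51\sqrt\alpha\,\|\m M\|_F .
\end{align*}

\textit{Concentration.} Consider the three quadratic forms $\|\m M\m z\|_2^2$, $\|\mc R(\m M)\|_2^2$, and the restriction of the latter to the tangent space. By~\eqref{eq:bounds}, each satisfies the hypotheses of~\eqref{eq:forms} with $B=9M_x^2=9\kappa p\alpha$ and $\beta=3\alpha$. For $L\ge C\kappa p\ell$, all three deviations are at most $10^{-3}\alpha$ times the squared norm of the argument, with probability at least $1-0.3e^{-u}$. Write $\|\cdot\|_L$ for the root mean square of the Euclidean norm over the samples. On this event, for all $\m M$ and all tangent $\m H$,
\[
\|\m M\m z\|_L\ge0.66\sqrt\alpha\|\m M\|_F,\qquad\|\mc R(\m H)\|_L\le0.36\sqrt\alpha\|\m H\|_F,\qquad\|\mc R(\m M)\|_L\le1.6\sqrt\alpha\|\m M\|_F .
\]
For every $\D\in\mc V$, the decomposition $\Dl=\m H-\D^0\bm\Lambda$ now gives
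\[
\|\mc R(\Dl)\|_L\le\big(0.36+\tfrac{1.6}{28}\big)\sqrt\alpha\,\|\Dl\|_F\le\tfrac7{11}\|\Dl\m z\|_L .
\]
Average~\eqref{eq:point} over the samples and use Minkowski's inequality. Since $\frac7{11}+\frac1{14}\le0.71$,
\[
\Phi_\eta(\D)-\Phi_\eta(\D^0)+\ip{\bar{\m Z}}{\Dl}\ge\big(\tfrac12-\tfrac34\cdot0.71^2\big)\,0.66^2\,\alpha\|\Dl\|_F^2\ge\frac\alpha{20}\|\Dl\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Warren's theorem~\cite{Warren} states that $k\ge q$ real polynomials of degree at most $N$ in $q$ variables realize at most $(4eNk/q)^q$ sign vectors in $\{-1,1\}^k$. The set $\mc L^{N,2r}$ is the image of a polynomial map of degree $N$ in $q=2\nu$ variables.

Let $\m M_1,\dots,\m M_P\in\mc T$ have pairwise distances greater than $\varepsilon$. After a small perturbation we may assume that they are unit-norm members of $\mc L^{N,2r}$. A maximal such family is an $\varepsilon$-net, so it suffices to bound $P$. Put $t=(\log P)/q$. We may assume $t>1$, since otherwise the claimed bound is immediate.

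Draw $k=\lceil2\pi(\log P)/\varepsilon\rceil$ independent standard Gaussian matrices $\m G_1,\dots,\m G_k$, and note that $q\le k\le7qt/\varepsilon$. For $j\ne j'$, the signs of $\ip{\m G_i}{\m M_j}$ and $\ip{\m G_i}{\m M_{j'}}$ differ with probability equal to the angle between $\m M_j$ and $\m M_{j'}$ divided by $\pi$. This is at least $\varepsilon/\pi$. Since $\binom P2e^{-k\varepsilon/\pi}<1$, some realization gives $P$ distinct sign vectors with no zero entries. Warren's theorem then yields
\[
e^t\le28eNt/\varepsilon\le77Ne^{t/2}/\varepsilon .
\]
Hence $P=e^{qt}\le(77N/\varepsilon)^{2q}$, as claimed.

The set $\mc T$ is symmetric and has diameter $2$, and its entropy integral is at most $C\sqrt{\nu\log N}$. The second claim follows from Lemma~\ref{lem:dudley} with $t=u+\log20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $\m W'$ be formed from independent copies $\m Z_i'$ of the $\m Z_i$. For each fixed $\m M\in\mc T$, Chebyshev's inequality gives $\mathbb P(\ip{\m W'}{\m M}\le v\sqrt{2/L})\ge1/2$. Applying this, conditionally on $\m W$, to a maximizer of $\ip{\m W}{\m M}$ shows that for $t>0$,
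\begin{equation}\label{eq:sym}
\mathbb P\big(\|\m W\|_{\mc T}>t+v\sqrt{2/L}\big)\le2\,\mathbb P\big(\|\m W-\m W'\|_{\mc T}>t\big).
\end{equation}
The matrix $\m W-\m W'$ has the law of $\m S=\frac1L\sum_i\xi_i(\m Z_i-\m Z_i')$, where the $\xi_i$ are independent uniform signs.

Apply~\eqref{eq:forms} to $q_i(\m M)=\ip{\m Z_i-\m Z_i'}{\m M}^2$, with $B=4b^2$ and $\beta=2v^2$. With probability at least $1-0.1e^{-u}$, their average is at most $C(v^2+b^2\ell/L)\|\m M\|_F^2$ for all $\m M$. Conditionally on such $\m Z_i$ and $\m Z_i'$, the matrix $\m S$ satisfies the hypothesis of Lemma~\ref{lem:dudley} with $K=C(v/\sqrt L+b\sqrt\ell/L)$. Lemma~\ref{lem:cover} then gives $\mathbb P(\|\m S\|_{\mc T}>CK\sqrt w)\le0.2e^{-u}$. Since $w\ge1$, \eqref{eq:devT} follows from~\eqref{eq:sym}.

For~\eqref{eq:devS}, put $\m S_i=(\m Z_i-\E\m Z)^{(\mc S)}$, so that $\|\m S_i\|_2\le2b$. For a unit vector $\m a$, Lemma~\ref{lem:moments} gives
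\[
\E\|\m S_i^T\m a\|_2^2=\sum\nolimits_j\E\ip{\m S_i}{\m a\m 1_j^T}^2\le d_{\mc S}v^2 .
\]
The same bound holds for $\E\|\m S_i\m a\|_2^2$. Lemma~\ref{lem:bern} with $V=d_{\mc S}v^2$ and $t=\ell+\log20$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{GSSB} M.~Ghassemi, Z.~Shakeri, A.~D. Sarwate, and W.~U. Bajwa, ``Learning mixtures of separable dictionaries for tensor data: Analysis and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020, arXiv:1903.09284.
\bibitem{GJB} R.~Gribonval, R.~Jenatton, and F.~Bach, ``Sparse and spurious: Dictionary learning with noise and outliers,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.
\bibitem{GJBKS} R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert, ``Sample complexity of dictionary learning and other matrix factorizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.
\bibitem{SSB} Z.~Shakeri, A.~D. Sarwate, and W.~U. Bajwa, ``Identifiability of Kronecker-structured dictionaries for tensor data,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, no.~5, 2018.
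\bibitem{SWW} D.~A. Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. Conf. Learning Theory}, 2012.
\bibitem{AGM} S.~Arora, R.~Ge, and A.~Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' in \emph{Proc. Conf. Learning Theory}, 2014.
\bibitem{JEG} A.~Jung, Y.~C. Eldar, and N.~G\"ortz, ``On the minimax risk of dictionary learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.
\bibitem{SBS} Z.~Shakeri, W.~U. Bajwa, and A.~D. Sarwate, ``Minimax lower bounds on dictionary learning for tensor data,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{Peng} G.-J. Peng, ``Separation-dependent inverse stability and minimax calibration of Bernoulli--Gaussian dictionaries,'' arXiv:2612.26997, 2026.
\bibitem{Fuchs} J.-J. Fuchs, ``Recovery of exact sparse representations in the presence of bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~10, 2005.
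\bibitem{GWW} Q.~Geng, H.~Wang, and J.~Wright, ``On the local correctness of $\ell^1$-minimization for dictionary learning,'' arXiv:1101.5672, 2011.
\bibitem{ZK} Y.~Zhang and J.~Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116, 2023.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{Dudley} R.~M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, vol.~6, no.~6, 1978.
\bibitem{NW} S.~Negahban and M.~J. Wainwright, ``Estimation of (near) low-rank matrices with noise and high-dimensional scaling,'' \emph{Ann. Statist.}, vol.~39, no.~2, 2011.
\bibitem{BC} A.~Belloni and V.~Chernozhukov, ``Least squares after model selection in high-dimensional sparse models,'' \emph{Bernoulli}, vol.~19, no.~2, 2013.
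\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, 2012.
\bibitem{Versh} R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed. Cambridge Univ. Press, 2018.
\end{thebibliography}
\end{document}
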